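# Minimax Error of Image Reconstruction from Noisy Signs of the Discrete Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $M\times M$ image with pixels in $[0,1]$ is observed through its noisy $N\times N$ discrete Fourier transform (DFT). Each sample is reduced to the sign of its real part (one bit) or the signs of both parts (two bits). Goyal and Kumar gave an error bound inversely proportional to the number of samples. We show that no estimator satisfies such a bound uniformly in $M$, and we determine what replaces it.

Let $M$ be large, and let the noise, dither included, be i.i.d. Gaussian with standard deviation $\sigma\in[\delta,M^{2-\delta}]$ for a fixed $\delta>0$. Put $\kappa=\log N/\log M$ and $\Lambda=(M^2\log M/\sigma)^{2/5}$. For $2M<N\le e^{c\Lambda}$, the minimax mean squared error per pixel has order $1/\kappa$ with one bit. With two bits its order is between $\kappa^{-2}$ and $\kappa^{-2}\log(2\kappa)$, and the latter is exact for $N\le e^{\sqrt\Lambda}$. For all $N\ge e^{c\Lambda}$, both errors equal $e^{\Theta(\Lambda)}/N^2$. A fixed-point estimator of Goyal–Kumar type attains all the upper bounds.

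## I. Introduction

Curtis, Oppenheim and Lim showed that most images are determined, up to scale, by the sign of the real part of their Fourier transform [2]. Goyal and Kumar [1] studied the sampled and noisy version of this problem. Their contraction algorithms follow work on bandlimited signals observed through noisy signs [3], [4]. Iterations of this kind go back to Landau and Miranker [5].

The error bound stated in [1] is $O(M^2/N^2)$ in the frequency domain, which is $O(N^{-2})$ per pixel. Its constant is treated there as independent of the image size. However, that constant is at least of order $f_{\min}^{-2}$, where $f_{\min}$ is the least value of the noise density on the range of the DFT. This range reaches $M^2$, so for fixed Gaussian noise the constant is $\exp(\Omega(M^4))$. We ask how much of this dependence a better analysis or a better estimator can remove.

For fixed Gaussian noise, we show that the best asymptotic constant is $\exp(\Theta(M^{4/5}\log^{2/5}M))$. Until $N$ is of this size, the worst-case error decays only logarithmically in $N$. In that range the second bit is worth more than any constant factor in the number of samples. For a small fixed target error $\varepsilon$ and large $M$, the least sufficient DFT size is

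$$N=M^{\Theta(1/\varepsilon)}\ \text{ with one bit},\qquad N=M^{\Theta(\sqrt{\varepsilon^{-1}\log(1/\varepsilon)})}\ \text{ with two bits}.$$

These are worst-case statements, and they do not conflict with the experiments on four benchmark images in [1].

We know of no published minimax lower bound for this model. Stability under saturation has been studied for general frames [6] and random measurements [7]. Recent lower bounds for one-bit compressed sensing are in [8]. Logarithmic stability is familiar when a Fourier transform is known on a fixed ball [9]. In our problem the informative frequencies lie near the zero curves of the unknown transform, and the bound on the pixels restricts how sparse these curves can be.

Several ingredients are borrowed. We combine Bernstein's inequality with local analyticity as Kovrijkine does [10]. The principle that few sign changes force low-frequency mass is that of the Sturm–Hurwitz theorem; see [11]. One bilinear estimate uses the method of Coifman and Meyer [12]. The hard images use all-pass frequency warping [13], oscillatory-integral bounds for powers of a Blaschke factor (compare [14]), and the sign-preserving property of de la Vallée Poussin means [15].

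**Paper outline:** Section II gives the model and Section III the estimator. Section IV contains the theorems, and Section V constructs the hard images. Section VI concludes. The remaining lemmas are proved in the Appendix.

**Notation:** Logarithms are natural. The Frobenius norm is $\|\cdot\|$. The torus $\mathbb T^2$ carries normalized measure, with norms $\|\cdot\|_p$. Distances in $\mathbb T^2$ and $\mathbb C^2$ use the maximum norm, and $\mathbf e=(1,1)$. Positive constants $c,C$, and those implicit in $\asymp$ and $\Theta$, depend at most on $\delta$.

## II. Signal and sampling model

An image is an array $g\in[0,1]^{M\times M}$ indexed by $n\in\{0,\dots,M-1\}^2$. Its transform is $\tilde g(\omega)=\sum_n g[n]e^{in\cdot\omega}$. The zero-padded DFT is the restriction of $\tilde g$ to $\Gamma=(2\pi/N)\{0,\dots,N-1\}^2$, up to relabelling of the samples.

In the $b$-bit model the *observed parts* are $\Pi=\mathrm{Re}$ if $b=1$, and $\Pi\in\{\mathrm{Re},\mathrm{Im}\}$ if $b=2$. The data are

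$$X_\Pi(\omega)=\mathbb 1\{\Pi\tilde g(\omega)+Z_\Pi(\omega)>0\},\qquad\omega\in\Gamma .$$

**Assumption 1.** The variables $Z_\Pi(\omega)$, representing noise plus dither, are unobserved and i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma$ known. For a fixed $\delta\in(0,1)$,

$$\delta\le\sigma\le M^{2-\delta},\qquad N>2M,\qquad M\ge M_0(\delta).$$

Write $\mathcal F$ and $f$ for the distribution function and density of the noise. Define

$$D_b=\inf_{\hat g}\sup_g\frac{\mathbb E\|\hat g-g\|^2}{M^2},\qquad \kappa=\frac{\log N}{\log M},\qquad \Lambda=\Big(\frac{M^2\log M}{\sigma}\Big)^{2/5},$$

where the infimum is over all estimators. Then $D_2\le D_1\le1$ and $M^{2\delta/5}\le\Lambda\le M^{9/10}$.

For a real $M\times M$ array $h$, Parseval's identity gives

$$\|\tilde h\|_2=\|h\|,\qquad \|\mathrm{Re}\,\tilde h\|_2^2\ge\tfrac12\|h\|^2,\qquad N^{-2}\sum_{\Gamma}(\Pi\tilde h)^2=\|\Pi\tilde h\|_2^2.\tag{1}$$

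The function $\tilde h$ is $2M^2\|h\|$-Lipschitz. If all $|h[n]|\le1$, it is also $M^3$-Lipschitz and bounded by $M^2$.

## III. Signal reconstruction algorithm

We use the iteration of [1], rewritten in the pixel domain. For an image $x$, put

$$\xi(x)[n]=N^{-2}\sum_{\omega\in\Gamma,\ \Pi}\big(X_\Pi(\omega)-\mathcal F(\Pi\tilde x(\omega))\big)\,\Pi e^{in\cdot\omega}.$$

**Algorithm 1.** Start from $x=0$ and iterate $x\mapsto\mathrm{Clip}\big(x+\xi(x)/f(0)\big)$, where Clip projects onto $[0,1]^{M\times M}$. The estimate $\hat g$ is the limit.

The Jacobian of $-\xi$ is symmetric, and by (1) its eigenvalues lie in $[f(M^2)/2,f(0)]$. The map is therefore a contraction. Its fixed point satisfies $\langle\xi(\hat g),\hat g-g\rangle\ge0$.

Write $h=\hat g-g$ and $m=(\hat g+g)/2$. The last inequality gives $\langle\xi(g)-\xi(\hat g),h\rangle\le\langle\xi(g),h\rangle$, and hence

$$N^{-2}\sum_{\Gamma,\,\Pi}\big(\mathcal F(\Pi\tilde g+\Pi\tilde h)-\mathcal F(\Pi\tilde g)\big)\,\Pi\tilde h\le\|\xi(g)\|\,\|h\|.\tag{2}$$

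Every summand is nonnegative. The bits are independent with variance at most $1/4$, so

$$\mathbb E\|\xi(g)\|^2\le M^2/(4N^2).\tag{3}$$

## IV. Theoretical results on the error in reconstruction

Below, $c_*=c_*(\delta)\in(0,1]$ is the constant of Proposition 1 in Section V. All upper bounds are proved for Algorithm 1. They start from the following lemma.

**Lemma 1.** *Let $T\ge0$, $0<\epsilon\le1$ and $N\ge4\pi M^3/\epsilon$. Put*

$$U_\Pi=\{\omega\in\mathbb T^2:\ |\Pi\tilde m|\le T+1+\tfrac12|\Pi\tilde h|\}.$$

*For every outcome of the noise, at least one of the following holds:*

- *(A) $\|h\|\le CM^8\epsilon^{-4}f(T+3)^{-1}\|\xi(g)\|$.*
- *(B) $|\Pi\tilde h|\le\epsilon\|h\|$ on $U_\Pi$, for each observed $\Pi$.*

*Proof.* The set $U_\Pi$ is where the interval with endpoints $\Pi\tilde g$ and $\Pi\tilde g+\Pi\tilde h$ meets $[-T-1,T+1]$. Suppose (B) fails at $\omega_0$. Within distance $\epsilon/(4M^3)$ of $\omega_0$, we have $|\Pi\tilde h|\ge\epsilon\|h\|/2$, and the interval meets $[-T-2,T+2]$.

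Its intersection with $[-T-3,T+3]$ then has length at least $\min(1,|\Pi\tilde h|)\ge|\Pi\tilde h|/M^2$. Each corresponding summand in (2) is thus at least $f(T+3)\epsilon^2\|h\|^2/(4M^2)$. There are at least $c(N\epsilon/M^3)^2$ such grid points, which gives (A). ∎

### A. Error with one-bit recordings

**Theorem 1.** *Under Assumption 1, if $\log N\le c_*\Lambda$, then*

$$D_1\asymp\frac{\log M}{\log N}.$$

*Proof.* The lower bound is Proposition 1(a) with $L=\log N$.

The first part of the upper bound applies to both models. We may assume $\kappa\ge50$. Apply Lemma 1 with

$$k=\lfloor\kappa/50\rfloor,\qquad T=0,\qquad\epsilon=M^{-5k}\ge N^{-1/10}.$$

Since $f(3)^{-1}\le CM^2$, (3) shows that the outcomes satisfying (A) contribute at most $CM^{20}N^{-6/5}\le C\kappa^{-2}$ to the error per pixel.

Now assume (B), and put $r=k/(31M)\le1$. For a real function $G$, let $\Omega_r(G)$ be the set of points at distance greater than $r$ from all zeros of $G$.

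Fix an observed $\Pi$. Put $P=\Pi\tilde h$, continued to $\mathbb C^2$ as a trigonometric polynomial, and let $P^*(\omega)=\max_{|z|\le31r}|P(\omega+z)|$. Taylor's series and the bound $\|\partial^\beta P\|_2\le M^{\beta_1+\beta_2}\|P\|_2$ give $\|P^*\|_2\le e^{2k}\|h\|$.

Points within $M^{-3}$ of a zero of $\Pi\tilde m$ belong to $U_\Pi$. Lemma 2 in Appendix A therefore gives

$$|P|\le(6M^3)^k\epsilon\|h\|+30^{-k}P^*\quad\text{outside }\Omega_r(\Pi\tilde m).$$

Each term on the right has $L^2$ norm at most $4^{-k}\|h\|\le4^{-k}M$. With $Y_\Pi=\Omega_r(\Pi\tilde m)\setminus U_\Pi$, we obtain

$$\|\Pi\tilde h\|_{L^2(\mathbb T^2\setminus Y_\Pi)}\le3\cdot4^{-k}M,\qquad |\Pi\tilde h|\le2|\Pi\tilde m|\ \text{ on }Y_\Pi.\tag{4}$$

For $b=1$, combine (1), (4) and Lemma 3(i):

$$\|h\|^2\le C16^{-k}M^2+CM/r\le CM^2/k.\qquad∎$$

### B. Error with two-bit recordings

**Theorem 2.** *Under Assumption 1, if $\log N\le c_*\Lambda$, then*

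$$\frac{c}{\kappa^2}\le D_2\le\frac{C\log(2\kappa)}{\kappa^2}.$$

*If $\log N\le\sqrt\Lambda$, then $D_2\asymp\kappa^{-2}\log(2\kappa)$.*

*Proof.* The lower bounds are Proposition 1(b) and (c) with $L=\log N$.

For the upper bound, the preceding proof lets us assume (4) for both parts. Note that $\mathrm{Im}(\tilde h^2)=2\,\mathrm{Re}\,\tilde h\;\mathrm{Im}\,\tilde h$. On $Y_{\mathrm{Re}}\cap Y_{\mathrm{Im}}\subset\Omega_r(\mathrm{Im}(\tilde m^2))$, its modulus is at most $4|\mathrm{Im}(\tilde m^2)|$. On the complement, its $L^1$ norm is at most $C4^{-k}M^2$, by (4) and Cauchy–Schwarz.

Lemma 3(ii), applied to $m$, now gives $\|\mathrm{Im}(\tilde h^2)\|_1\le CM^2/k^2$. Lemma 3(iii), applied to $h$, gives $\|h\|^2\le CM^2k^{-2}\log(2k)$. ∎

### C. Error at very high sampling rates

**Theorem 3.** *Under Assumption 1, if $\log N\ge c_*\Lambda$, then for $b=1,2$,*

$$e^{c_*\Lambda}N^{-2}\le D_b\le e^{C\Lambda}N^{-2}.$$

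*Proof.* Proposition 1(b) with $L=c_*\Lambda$ gives $D_1\ge D_2\ge c\Lambda^{-2}e^{2c_*\Lambda}N^{-2}$. This implies the lower bound for large $M$.

For the upper bound, take $T=\sigma\sqrt\Lambda$ and $\epsilon=\frac12e^{-C_3\Lambda}$, with $C_3$ from Lemma 4. If $N<4\pi M^3/\epsilon$, the trivial bound $\|h\|\le M$ suffices. Otherwise Lemma 1 applies.

Under (B), Lemma 4 gives $\|\mathrm{Re}\,\tilde h\|_\infty\le\|h\|/2$, so $h=0$ by (1). Thus (A) always holds. Since $f(T+3)^{-1}\le CM^2e^{\Lambda}$, the claim follows from (3). ∎

### D. The role of dither

Under Assumption 1, changing the variance of the Gaussian dither moves the cutoff $\Lambda$ but leaves the rates in Theorems 1 and 2 unchanged. Some upper restriction on $\sigma$ is necessary. If $\sigma=M^2$, then (1) and (2) give $\|h\|\le2\|\xi(g)\|/f(M^2)$, and so $D_b\le CM^4/N^2$. Thus $M^{2-\delta}$ cannot be replaced by $M^2$.

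## V. Construction of hard images

**Proposition 1.** *There is $c_*=c_*(\delta)\in(0,1]$ such that the following holds under Assumption 1. Let $\log M\le L\le c_*\Lambda$, and put $\lambda=L/\log M$ and $\tau=\min(1,e^{2L}/N^2)$. Then:*

- *(a) $D_1\ge c\tau/\lambda$.*
- *(b) $D_2\ge c\tau/\lambda^2$.*
- *(c) $D_2\ge c\tau\log(2\lambda)/\lambda^2$, provided $L\le\sqrt\Lambda$.*

The proof builds a segment of images along which every observed part is either almost constant or far above the noise level.

Let $V_p(x)=\Pr\{\mathrm{Bin}(p,x)\ge p/2\}$. This polynomial has degree at most $p$ and increases on $[0,1]$. There it satisfies

$$V_p(x)\le\min\{1,\,2x,\,(4x)^{p/2}\},\qquad V_p(x)\ge\tfrac12\ \text{ for }x\ge\tfrac12.\tag{5}$$

Write $s_{\mathrm{Re}}=\cos\theta$ and $s_{\mathrm{Im}}=\sin\theta$, and let $C_0$ be a large absolute constant. A *$b$-bit pair of order $d$* consists of two polynomials $\Phi(\theta),\Psi(\theta)$ in $e^{i\theta}$. They have no constant term, degree at most $C_0d$, and real coefficients bounded by $C_0$. For all $\theta$ and each observed $\Pi$, they satisfy

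$$|\Pi\Phi|\ge C_0^{-1}\min(1,\sqrt d\,|s_\Pi|),\qquad|\Pi\Psi|\le C_0|\Pi\Phi|,\qquad|\Pi\Psi|\le(C_0|s_\Pi|)^d.\tag{6}$$

*Proof of Proposition 1.* **Parameters.** Put

$$d=\lceil100\lambda/\delta\rceil,\qquad p=\lceil3\log M\rceil,\qquad p'=\lceil20L\rceil.$$

Take the pair of order $d$ from the corresponding part of Lemma 5 in Appendix B. Set $\ell=2p$ in (a) and (b), and $\ell=8p'$ in (c). In all cases $8p'\le d\ell\le C\Lambda$.

For a large constant $C_1$ and a small constant $c_1$, put

$$R=C_1d\ell/M,\qquad A=c_1\ell/R^2,\qquad T=6\sigma\sqrt L.$$

For large $M$ we have $1/M\le R\le1/4$, $A\le M^2$ and $T\ge2$. Moreover,

$$\frac TA\le C\Big(\frac L\Lambda\Big)^{5/2}\frac{\ell}{\log M}\le\frac{CL}{\Lambda}.\tag{7}$$

In (c), the last step uses $L\le\Lambda/L$. None of these constants depends on $c_*$.

**Warping.** Let $B(z)=(z-a)/(1-az)$ with $a=(1-R)/(1+R)$. Define $\alpha_j$ by $e^{i\alpha_j}=B(e^{i\omega_j})$, that is,

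$$\tan(\omega_j/2)=R\tan(\alpha_j/2).\tag{8}$$

Put $w(\alpha)=V_p(\sin^2\alpha)$, $W(\alpha)=V_{p'}(\sin^8\alpha)$ and $\theta=\ell(\alpha_1+\alpha_2)$. Define

$$F(\omega)=w(\alpha_1)w(\alpha_2)\Phi(\theta),\qquad H(\omega)=W(\alpha_1)W(\alpha_2)\Psi(\theta).$$

Both are polynomials in $e^{i\alpha_1},e^{i\alpha_2}$ with real coefficients. No negative powers occur. Indeed, $\ell\ge2p\ge\deg w$, and $\ell$ times the lowest degree in $\Psi$ is at least $8p'\ge\deg W$. Hence $F$ and $H$ are power series in $z_j=e^{i\omega_j}$ with real coefficients. Let $u$ and $v$ be their coefficient arrays restricted to $\{0,\dots,M-1\}^2$.

The two polynomials have degree at most $(C_0+1)d\ell$ in each variable, and modulus at most $C_0^2d\le M$ on the torus. Also $|B(z)|\le B(1+R/2)\le3$ for $|z|\le1+R/2$. By Cauchy's estimate, the discarded coefficients of each series have absolute sum at most

$$18M^3\,9^{(C_0+1)d\ell}e^{-MR/3}\le e^{-20L},\tag{9}$$

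once $C_1$ is large.

**The images.** By (5), both windows satisfy the hypotheses of Lemma 6. That lemma gives $|u[n]|,|v[n]|\le CR^2/\ell$. Choose $c_1$ so that $A|u[n]|,A|v[n]|\le1/4$. Then

$$g_t[n]=\tfrac12+(-1)^{n_1+n_2}A\,(u[n]+t\,v[n]),\qquad|t|\le t_0=1/(8C_0),$$

is an image.

By (8), $d\omega_j/d\alpha_j\ge R$. Also $W\ge1/2$ on a fixed interval, which contains at least $c\ell$ periods of $\alpha_1\mapsto\Psi(\theta)$. Thus $\|H\|_2\ge cR\|\Psi\|_2$. With (9), this gives

$$\|\partial_tg_t\|\ge cAR\|\Psi\|_2\ge cM\|\Psi\|_2/d.\tag{10}$$

**Information in one bit.** Consider an observed part $y(t)=\Pi\tilde g_t(\omega+\pi\mathbf e)$ at an arbitrary $\omega$. There are three cases.

*Case 1: $\sin^2\alpha_j<1/2$ for some $j$.* Then $W(\alpha_j)\le2^{-p'}$, so $A|H|\le e^{-10L}$. By (9), $|y'(t)|\le2e^{-10L}$.

*Case 2: both $\sin^2\alpha_j\ge1/2$, and $A|\Pi\Phi(\theta)|<16T$.* Choose $c_*$ so that (7) implies $16C_0T/A<1$. The first inequality in (6) then gives

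$$C_0|s_\Pi|\le\frac{CL}{\Lambda\sqrt d}\le C\sqrt{\frac{\log M}\Lambda}\le M^{-\delta/6}.$$

The third gives $|\Pi\Psi|\le e^{-16L}$. Since $W$ is real, we again have $|y'(t)|\le2e^{-10L}$.

*Case 3: both $\sin^2\alpha_j\ge1/2$, and $A|\Pi\Phi(\theta)|\ge16T$.* Here $w(\alpha_1)w(\alpha_2)\ge1/4$. The second inequality in (6) gives $A|\Pi(F+tH)|\ge2T$. By (8), $|\omega_j|\le\pi/2$, so the constant image $1/2$ contributes at most $1$ to $|y(t)|$. Truncation contributes at most $1$ as well. Hence $|y(t)|\ge T$ for all $|t|\le t_0$, while $|y'(t)|\le M^2$.

The Fisher information of the bit is

$$\frac{y'(t)^2f(y)^2}{\mathcal F(y)(1-\mathcal F(y))}\le C\sigma^{-2}y'(t)^2e^{-y^2/(4\sigma^2)},$$

which is at most $Ce^{-5L}$ in each case. The total information is therefore at most $I=N^2e^{-2L}$.

**Conclusion.** The van Trees inequality [16] says that, if the information is at most $I$ on $[-t_0,t_0]$, every estimator of $t$ has maximal mean squared error at least $(I+\pi^2/t_0^2)^{-1}$. Project any image estimator orthogonally onto the line containing the $g_t$. By (10),

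$$D_b\ge c\tau\|\Psi\|_2^2/d^2.$$

The three bounds on $\|\Psi\|_2^2$ in Lemma 5 give (a), (b) and (c). ∎

## VI. Conclusions

Under Assumption 1, the worst-case error decays logarithmically in $N$ until $\log N$ is of order $\Lambda$. Beyond that point it equals $e^{\Theta(\Lambda)}/N^2$. The fixed point of the Goyal–Kumar iteration attains our upper bounds, but we make no claim about the number of iterations it needs.

Two gaps remain. For $\sqrt\Lambda<\log N\le c_*\Lambda$, the two-bit bounds differ by a factor $\log(2\kappa)$. Theorem 3 determines $\log(N^2D_b)$ only up to a constant factor. Non-Gaussian dither is outside the scope of these results.

## Appendix

### A. Proofs of lemmas for the upper bounds

**Lemma 2.** *Let $Q$ be entire on $\mathbb C^2$ and real on $\mathbb R^2$. Let $\omega,\omega_0\in\mathbb R^2$ satisfy $|\omega-\omega_0|\le r\le1$. Suppose $|Q|\le\epsilon$ at the points of the segment $[\omega_0,\omega]$ within $M^{-3}$ of $\omega_0$. Suppose also that $|Q|\le S$ on the polydisc of radius $\rho>r$ about $\omega$. Then, for every integer $k\ge1$,*

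$$|Q(\omega)|\le(6M^3)^k\epsilon+\Big(\frac r{\rho-r}\Big)^kS.$$

*Proof.* Interpolate $q(t)=Q(\omega_0+t(\omega-\omega_0))$ at the nodes $j/(kM^3)$, $0\le j<k$. At $t=1$, the absolute values of the Lagrange basis polynomials sum to at most $(2kM^3)^{k-1}/(k-1)!\le(6M^3)^k$. The remainder is at most $\max_{[0,1]}|q^{(k)}|/k!$. Bound it by Cauchy's estimate on discs of radius $(\rho-r)/r$. ∎

For a Schwartz function $\eta$ on $\mathbb R$, define the diagonal convolution

$$\eta_r\star G(\omega)=\int\eta(t)\,G(\omega-rt\mathbf e)\,dt.$$

It multiplies the coefficient at $n$ by $\hat\eta(r(n_1+n_2))$.

Fix a smooth even $\phi\ge0$ of integral $1$, supported in $[-\frac12,\frac12]$, with $\phi\ge1$ on $[-\frac14,\frac14]$. Fix a real even Schwartz function $\nu$ with $\hat\nu=1$ on $[-2,2]$. At most $s+1$ pixels have $n_1+n_2=s$. So, for $r\le1$ and a real array $x$ with all $|x[n]|\le1$,

$$\|\phi_r\star\mathrm{Re}\,\tilde x\|_2^2\le\sum_{s\ge0}(s+1)|\hat\phi(rs)|^2\le Cr^{-2}.\tag{11}$$

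**Lemma 3.** *Let $x\in[-1,1]^{M\times M}$ and $0<r\le1$. Put $G=\mathrm{Re}\,\tilde x$ and $Y=\mathrm{Im}(\tilde x^2)$. Then:*

- *(i) $\int_{\Omega_r(G)}G^2\le CM/r$.*
- *(ii) $\int_{\Omega_r(Y)}|Y|\le Cr^{-2}$.*
- *(iii) $\|x\|^2\le Cr^{-2}+C\log(2+Mr)\,\|Y\|_1$.*

*Proof.* (i) Put

$$J=\int_{\Omega_r(G)}\int_{|t|\le r/8}|G(\omega)G(\omega-t\mathbf e)|\,dt\,d\omega.$$

We have $G=\nu_{1/M}\star G$. The kernel $M\nu(Mt)$ is bounded by $CM$, and its $L^1$ mass outside $|t|\le r/8$ is at most $C/(Mr)$. Since $\|G\|_2\le M$, Cauchy–Schwarz gives

$$\int_{\Omega_r(G)}G^2\le CMJ+CM/r.$$

On $\Omega_{r/2}(G)$ we have $|\phi_r\star G|=\phi_r\star|G|$. The square of this quantity is at least

$$r^{-2}\iint_{|s|,|t|\le r/8}|G(\omega-s\mathbf e)\,G(\omega-(s+t)\mathbf e)|\,ds\,dt.$$

Integrate over $\Omega_{r/2}(G)$, which contains $\Omega_r(G)+s\mathbf e$. By (11), $J/(4r)\le Cr^{-2}$. This proves (i).

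For (ii) and (iii), we first show that every Schwartz function $\eta$ satisfies

$$\|\eta_r\star\tilde x^2\|_1\le C_\eta r^{-2}.\tag{12}$$

The function $(1+s)^2(1+s')^2\hat\eta(s+s')$ on $[0,\infty)^2$ extends to a Schwartz function on $\mathbb R^2$, by smooth cutoffs in $s$ and $s'$. It therefore equals $\int\gamma(t,t')e^{i(st+s't')}dt\,dt'$ for some $\gamma\in L^1$. Put $y[n]=x[n](1+r(n_1+n_2))^{-2}$. Then

$$\eta_r\star\tilde x^2(\omega)=\int\gamma(t,t')\,\tilde y(\omega+rt\mathbf e)\,\tilde y(\omega+rt'\mathbf e)\,dt\,dt'.$$

Its $L^1$ norm is at most $\|\gamma\|_{L^1}\|y\|^2$, and $\|y\|^2\le\sum_s(s+1)(1+rs)^{-4}\le Cr^{-2}$. This proves (12).

(ii) By translation and the absence of sign changes,

$$\int_{\Omega_r(Y)}|Y|\le\int_{\Omega_{r/2}(Y)}\phi_r\star|Y|=\int_{\Omega_{r/2}(Y)}|\phi_r\star Y|.$$

Now apply (12).

(iii) Let $j_0\ge0$ be the least integer with $2^{j_0}\ge2Mr$. Define a Schwartz function $\beta$ by $\hat\beta(s)=(\hat\nu(s/2)-\hat\nu(s))\mathbb 1\{s>0\}$. The frequencies of $\tilde x^2$ satisfy $0\le n_1+n_2\le4M$, so

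$$\tilde x^2=\nu_r\star\tilde x^2+\sum_{0\le j<j_0}\beta_{r/2^j}\star\tilde x^2.$$

Each $\beta_{r/2^j}$ annihilates the complex conjugate of $\tilde x^2$. The corresponding summand is therefore $2i\,\beta_{r/2^j}\star Y$. Take $L^1$ norms, and use (12) and $\|\tilde x^2\|_1=\|x\|^2$. ∎

**Lemma 4.** *Let $m$ be an image, $G=\mathrm{Re}\,\tilde m$ and $T=\sigma\sqrt\Lambda$. Under Assumption 1, every real trigonometric polynomial $P$ of degree at most $M$ in each variable satisfies*

$$\|P\|_\infty\le e^{C_3\Lambda}\sup\{|P(\omega)|:\ |G(\omega)|\le T+1\},$$

*where $C_3$ depends at most on $\delta$.*

*Proof.* Assume $P\ne0$, and call the supremum $\epsilon$. We build a weight that forces the weighted maximum of $P$ to lie near $E=\{|G|\le T\}$.

Put $r=\Lambda/(M\log M)$, so that $Mr\ge1$ and $1/(Tr)=\Lambda/M$. Let $\Omega$ be the set of points at distance greater than $r$ from $E$. On $\Omega$ we have $|\phi_r\star G|>T$. By (11), the measure $\mu$ of $\Omega$ satisfies $\mu\le C(\Lambda/M)^2\le1/4$.

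**The weight.** Let $\chi$ be the convolution of $\mathbb 1_\Omega$ with $r^{-2}\phi(x_1/r)\phi(x_2/r)$. Then $0\le\chi\le1$, its mean is $\mu$, and $\chi=1$ at distance greater than $2r$ from $E$. For $y\in[0,\infty)^2$, let $\mathcal P_y$ be the Poisson operator with multiplier $e^{-y_1|n_1|-y_2|n_2|}$. Define

$$\psi(x,y)=4\int_0^\infty\big(\mathcal P_{y+t\mathbf e}\chi(x)-\mu\big)\,dt,\qquad\psi_0=\psi(\cdot,0).$$

This function is smooth up to the boundary, and $\psi(\cdot,y)=\mathcal P_y\psi_0$. It satisfies

$$-(\partial_{y_1}+\partial_{y_2})\psi(x,0)=4(\chi(x)-\mu).\tag{13}$$

Since $\sum_{n\ne0}e^{-t(|n_1|+|n_2|)}\le4/t^2$, the integrand is bounded by $\min(1,4\mu/t^2)$. Hence $\|\psi_0\|_\infty\le16\sqrt\mu\le C\Lambda/M$.

Next we bound the second derivatives. Convolve $\phi(\cdot/r)/r$ with the Poisson kernel of the line at height $t$. A derivative of order $j\le2$, in position and height, has $L^1$ norm at most $C\max(r,t)^{-j}$. To see this, place the derivative on either factor. On $\phi$, a height derivative acts as minus the multiplier $|\partial|$, and $|\partial|\phi$ and $|\partial|\phi'$ are integrable.

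All second derivatives of $\psi$ are therefore at most $C\int_0^\infty\max(r,t)^{-2}dt\le C/r$ in modulus. Taylor's formula then also gives $r\|\nabla\psi_0\|_\infty\le C\Lambda/M$.

**The weighted maximum.** Let $\omega_*$ maximize $|P|e^{-M\psi_0}$ on $\mathbb T^2$. Subharmonicity of $\log|P|$ in each variable gives

$$\log\frac{|P(x+iy)|}{|P(\omega_*)|}\le M\big(|y_1|+|y_2|+\psi(x,(|y_1|,|y_2|))-\psi_0(\omega_*)\big).$$

Put $Q(z)=P(\omega_*+z)e^{-M\nabla\psi_0(\omega_*)\cdot z}$ and $a_j=1+\partial_{y_j}\psi(\omega_*,0)$. Taylor's formula yields

$$\log\frac{|Q(z)|}{|Q(0)|}\le M\big(a_1|\mathrm{Im}\,z_1|+a_2|\mathrm{Im}\,z_2|\big)+\frac{CM|z|^2}{r}.\tag{14}$$

Because $Q$ is real on $\mathbb R^2$, the left side is $O(|y|^2)$ at $z=iy$. This forces $a_1,a_2\ge0$. By (13),

$$a_1+a_2=2-4(\chi(\omega_*)-\mu).$$

Consequently $a_1+a_2\le3$ and $\chi(\omega_*)\le3/4$. Thus $\omega_*$ is within $2r$ of a point $\omega_0\in E$. Also, (14) gives $|Q(z)|\le e^{C_2Mr}|Q(0)|$ for $|z|\le8r$.

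**Interpolation.** Within $M^{-3}$ of $\omega_0$ we have $|G|\le T+1$, so $|P|\le\epsilon$. On the segment from $\omega_0-\omega_*$ to $0$, the exponential factor in $Q$ is at most $e^{C\Lambda}$. Apply Lemma 2 with radii $2r$ and $8r$, and with $k=\lceil C_2Mr\rceil+1$:

$$|Q(0)|\le(6M^3)^ke^{C\Lambda}\epsilon+\tfrac13|Q(0)|.$$

Since $k\log M\le C\Lambda$, we get $|P(\omega_*)|\le e^{C\Lambda}\epsilon$. Finally, $\|P\|_\infty\le e^{2M\|\psi_0\|_\infty}|P(\omega_*)|$. ∎

### B. Proofs of lemmas for the lower bounds

**Lemma 5.** *If $C_0$ is a sufficiently large absolute constant, then for every integer $d\ge1$ the following pairs of order $d$ exist:*

- *(a) a one-bit pair with $\|\Psi\|_2^2\ge cd$;*
- *(b) a two-bit pair with $\|\Psi\|_2^2\ge c$;*
- *(c) a two-bit pair with $\|\Psi\|_2^2\ge c\log(2d)$.*

*In (a) and (b), $\Psi$ has no terms of degree less than $d$.*

*Proof.* Write $\zeta=e^{i\theta}$. Let $K_d(\theta)=c_d\cos^{2d}(\theta/2)$ have mean one, so that $c_d\asymp\sqrt d$. It has degree $d$, and

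$$1\ge\hat K_d(j)=\binom{2d}{d+j}\Big/\binom{2d}d\ge1-j^2/d.$$

For $\theta,t\in[0,\pi]$ we have $K_d(\theta-t)\ge K_d(\theta+t)$. Convolution with $K_d$ therefore preserves the class of odd functions that are nonnegative on $(0,\pi)$.

The functions $\zeta(1\mp\zeta^4)^{-1/2}$ belong to the Hardy space $H^1$. Their coefficients are real, bounded by $1$, and supported on degrees congruent to $1$ modulo $4$. Any series with this support is multiplied by $i$ when $\theta$ increases by $\pi/2$. For such series, statements about the real part follow from those about the imaginary part.

Put $S=K_d*[\zeta(1-\zeta^4)^{-1/2}]$. On $(0,\pi/2)$ the bracket equals $e^{i\pi/4}(2\sin2\theta)^{-1/2}$, so its imaginary part is at least $1/2$ almost everywhere on $(0,\pi)$. For $0\le\theta\le\pi/2$, it follows that

$$\mathrm{Im}\,S\ge\tfrac12K_d*\operatorname{sgn}(\sin)=\frac1{2\pi}\int_0^\theta\big(K_d(t)-K_d(\pi-t)\big)\,dt.$$

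The integrand is nonnegative, and it is at least $c_d/2$ for $t\le d^{-1/2}$. By symmetry, for both parts and all $\theta$,

$$\operatorname{sgn}(s_\Pi)\,\Pi S\ge c\min(1,\sqrt d\,|s_\Pi|).\tag{15}$$

(a) Let $J_d$ be the Fejér kernel of degree $d-1$, with mean $1$ and maximum $d$. Put $q=\cos\theta\,J_d(2\theta)$. Then $q=\mathrm{Re}\,Q$ for a polynomial $Q$ in $\zeta$ with no constant term and real coefficients bounded by $2$. Take

$$\Phi=S+Q,\qquad\Psi=\zeta^{5d}\,V_d(\cos^2\theta)\,q.$$

The degrees in $\Psi$ lie in $[d,9d]$, and its coefficients are bounded by $\|\Psi\|_1\le1$. Since $q\cos\theta\ge0$, (5) and (15) give (6). For $|\theta|\le1/(2d)$ we have $|\Psi|\ge cd$, which gives the norm bound.

(b) Take $\Phi=S$ and $\Psi=\zeta^{5d}V_d(\sin^22\theta)$. The degrees in $\Psi$ again lie in $[d,9d]$. By (5), $|\Psi|\le\min\{8|s_\Pi|,(4|s_\Pi|)^d\}$ for both parts, which with (15) gives (6). Also $|\Psi|\ge1/2$ on half of the circle.

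(c) Put $Q=K_{d'}*[\zeta(1+\zeta^4)^{-1/2}]$, where $d'=C_4d$ and $C_4$ is a large absolute integer. Let $q=\mathrm{Im}\,Q$. The bracket equals $(2\cos2\theta)^{-1/2}$ for $|\theta|<\pi/4$. Its imaginary part thus vanishes on that arc and is nonnegative on $(0,\pi)$.

It follows that $q\sin\theta\ge0$. It also follows that the trigonometric polynomial $q$ is bounded by $Ce^{-cd'}$ on a fixed complex neighbourhood of $0$. Indeed, there $|\cos((\theta-t)/2)|\le0.95$ whenever $\pi/4\le|t|\le\pi$.

We now correct $Q$ so that its imaginary part vanishes to order $d$. In the local coordinate $z=e^{4i\theta}$, the function $ie^{-i\theta}q(\theta)$ is holomorphic and bounded by $Ce^{-cd'}$ on a fixed disc about $z=1$. It is real for real $z$, because $q$ is real and odd. Let $E_0$ be its Taylor polynomial of degree $d-1$ at $1$, and put

$$E=\zeta E_0(\zeta^4)=\sum_je_j\zeta^j.$$

The $e_j$ are real. Cauchy's estimate gives $\sum_jj|e_j|\le C^de^{-cd'}\le1/10$ when $C_4$ is large. It also gives $|E-iq|\le(C|\theta|)^d$ on a fixed interval about $0$.

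Take $\Phi=S+Q$ and $\Psi=Q-E$. It suffices to check (6) for the imaginary parts. The first inequality follows from (15) and the sign of $q$. The second follows from these and $|\mathrm{Im}\,E|\le|\sin\theta|/10$. The third holds near $0$ and $\pi$ by the Taylor estimate, and elsewhere because $|\Psi|\le Cd$.

The coefficient of $Q$ at $4j+1$ has modulus at least $c(j+1)^{-1/2}$ whenever $4j+1\le\sqrt{d'/2}$. Hence $\|Q\|_2^2\ge c\log(2d)$. Since $\|Q\|_2\ge1/2$ and $\|E\|_2\le1/10$, the same bound holds for $\Psi$ with a smaller $c$. ∎

**Lemma 6.** *Let $1/M\le R\le1/4$, let $\ell\ge1$ be an integer, and let $\alpha_j$ be given by (8). Let $w:\mathbb T\to[0,1]$ be smooth with total variation at most $4$, and suppose $w\le M^{-2}$ where $|\sin\alpha|<1/4$. If all $|a_j|\le C_0$, then the function*

$$\omega\mapsto w(\alpha_1)w(\alpha_2)\sum_{1\le j\le M/\ell}a_je^{ij\ell(\alpha_1+\alpha_2)}$$

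*has Fourier coefficients of modulus at most $CR^2/\ell$ at all $n_1,n_2\ge0$.*

*Proof.* We use van der Corput's lemma [17, Ch. VIII, §1.2]. Suppose $|\varphi^{(k)}|\ge\lambda$ on an interval, where either $k=2$, or $k=1$ and $\varphi'$ is monotone. Then $|\int e^{i\varphi}\eta|\le C\lambda^{-1/k}(\sup|\eta|+\int|\eta'|)$.

For integers $1\le\mu\le M$ and $n\ge0$, put

$$I_\mu(n)=\frac1{2\pi}\int_{-\pi}^{\pi}w(\alpha)\,e^{i(\mu\alpha-n\omega(\alpha))}\,\omega'(\alpha)\,d\alpha,\qquad\omega'(\alpha)=\frac R{\cos^2(\alpha/2)+R^2\sin^2(\alpha/2)}.$$

The set $|\sin\alpha|<1/4$ contributes at most $M^{-2}\le R/\mu$. On each of the two remaining arcs, $R\le\omega'\le64R$, and $\omega''$ has constant sign with $|\omega''|\ge cR$. The amplitude $w\omega'$ has supremum and variation at most $CR$ there.

If $nR/2\le\mu\le128nR$, the second derivative of the phase has modulus at least $c\mu$, so $|I_\mu(n)|\le CR\mu^{-1/2}$. Otherwise the first derivative has modulus at least $\mu/2$, so $|I_\mu(n)|\le CR/\mu$.

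The coefficient in question is $\sum_ja_jI_{j\ell}(n_1)I_{j\ell}(n_2)$. Its modulus is at most

$$CR^2\Big(\sum_{j\ge1:\ n_1R/2\le j\ell\le128n_1R}\frac1{j\ell}+\sum_{j\ge1}\frac1{(j\ell)^{3/2}}\Big)\le\frac{CR^2}{\ell}.\qquad∎$$
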